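# Design-by-design optimal estimation in varying-coefficient functional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study varying-coefficient functional linear regression when each trajectory is seen with noise at a fixed number of uniformly distributed times, and the covariance of the predictor changes with a $d$-dimensional covariate. The slope ranges over the unit ball of a given reproducing kernel Hilbert space. For every conditionally Gaussian design with bounded variances and nondegenerate measurement errors, we determine up to constants the minimax risk of a statistician who knows the design. We then construct an estimator that attains this benchmark without knowing the design. It does so whenever the design has smoothness $\gamma>\max\{1,(d+1)/2\}$ and the benchmark for integrated squared error is at most a small multiple of $n^{-(d+1)/(2\gamma+d+1)}$. For sufficiently smooth tensor-product Sobolev balls, no estimator can raise the order of this threshold, which is $n^{-1/3}$ for one covariate and two derivatives. We assume no decay law or spacing for the eigenvalues, and no alignment of the eigenfunctions with the slope class. An example shows that the conditional eigenvalues do not determine the optimal rate: when the eigenfunctions move with the covariate, two points per curve can give the rate for complete curves.

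## 1. Introduction

Let $X$ and $Y$ be random functions on $[0,1]$ and let $Z\in[0,1]^d$ be a covariate. The varying-coefficient functional linear model is

$$
Y(t)=\mu_{Y,Z}(t)+\int_0^1\beta(Z,s,t)\{X(s)-\mu_{X,Z}(s)\}\,ds+e(t),\qquad E\{e(t)\mid X,Z\}=0, \tag{1.1}
$$

where $\mu_{X,z}$ and $\mu_{Y,z}$ are the conditional means. The case $d=0$ is ordinary functional linear regression, and a scalar response corresponds to functions that are constant in $t$.

Cardot and Sarda (2008) studied scalar responses with completely observed predictors. Wu, Fan and Müller (2010) treated sparse longitudinal data, combining the principal component method of Yao, Müller and Wang (2005) with the two-step scheme of Fan and Zhang (2000). They proved consistency for truncation levels tied to the unknown eigenvalue spacings. Their Remark 1 leaves explicit rates aside, because these depend on the underlying processes in a complicated way.

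Optimal rates are now known for $d=0$. For complete curves, see Hall and Horowitz (2007) and Cai and Yuan (2012). For discretely observed curves, Yan and Yao (2026a) obtained minimax prediction rates from sparse to dense sampling, and Yan and Yao (2026b) showed that principal component regression is also optimal. If the eigenvalues decay like $j^{-a}$ and the slope has smoothness $r$, the rate for integrated squared error is $n^{-2r/(2r+a+1)}$ with complete curves and $n^{-2r/(2r+2a+1)}$ with boundedly many points per curve.

These results concern classes of designs described by decay exponents. In (1.1) there is a whole family of covariance operators, whose eigenvalues may cross and whose eigenfunctions may rotate. We therefore ask what the best accuracy is for each individual design, and whether one procedure can achieve it without being told the design. Under the conditions of Section 2.1, the answers are as follows.

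1. For each conditionally Gaussian design, the minimax risk with the design known is given, up to constants, by a variational formula (Theorem 1).
2. One estimator attains this risk for all designs of smoothness $\gamma$ whose benchmark for integrated squared error is at most $c\theta_n$, where
$$\theta_n=n^{-(d+1)/(2\gamma+d+1)}.$$
This holds for integrated squared error and for any other compact quadratic loss chosen in advance. Above the threshold, the estimator still obeys an explicit bound and is consistent whenever the slope is identifiable (Theorem 2 and Corollary 1).
3. For sufficiently smooth tensor-product Sobolev balls, $\theta_n$ cannot be replaced by any sequence of larger order (Theorem 3).

For Gaussian linear models with a known operator, related variational formulas are due to Pinsker (1980), Juditsky and Nemirovski (2018) and Pathak, Wainwright and Xiao (2024). Our semidefinite program for weighting moment equations follows an idea of Juditsky and Nemirovski (2020). Inverse problems with a noisy operator were studied by Efromovich and Koltchinskii (2001), Cavalier and Hengartner (2005) and Hoffmann and Reiss (2008), under known singular vectors or stability conditions in a known basis. The new points here are the information bound for sparse data with a covariate, adaptation to the operator without such structure, and the order at which adaptation becomes impossible. The obstruction behind Theorem 3 is akin to the problem of many weak instruments (Chao and Swanson (2005)).

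Section 2 defines the benchmark and the estimator. Section 3 states the results, Section 4 gives examples and Section 5 discusses their scope. The proofs are in the Appendix.

## 2. Varying-coefficient regression for sparse data with an unknown design

### 2.1. Data and conditions

For $n$ independent subjects we observe $Z_i$ and

$$
U_{il}=X_i(S_{il})+\varepsilon_{il}\quad(l\le L),\qquad V_{ij}=Y_i(T_{ij})+\varepsilon'_{ij}\quad(j\le N).
$$

The measurement errors have mean zero and are independent of each other and of everything else. A *design* $P$ consists of all parts of the model other than $\beta$: the function $\mu_Y$, the law of $(Z,X,e)$ and the two error laws.

Write $G_z$ for the covariance kernel of $X$ given $Z=z$, and also for its integral operator. Unmarked norms and inner products of functions are those of $L^2$, and $\preceq$ is the usual order on self-adjoint operators. Fix $A\ge1$.

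**[A0]** The slope lies in the unit ball $\Theta$ of a reproducing kernel Hilbert space $\mathcal H\ne\{0\}$ on $[0,1]^{d+2}$. The kernel is continuous and bounded by $A$.

**[A1]** The covariate has a density $f$ with $1/A\le f\le A$. The times $S_{il}$ and $T_{ij}$ are independent and uniform on $[0,1]$, and independent of all other variables.

**[A2]** Given $Z$, the variables $X(s)$, $e(t)$ and the measurement errors have sub-Gaussian norm at most $A$, for all $s$ and $t$.

The next condition is used when the design is unknown.

**[A3]** For some $\gamma>\max\{1,(d+1)/2\}$, the functions $f$, $\mu_X$ and $\mu_Y$ have Hölder norm of order $\gamma$ at most $A$. The same holds for $z\mapsto G_z$ in operator norm. Moreover, $\|G_zv\|_{H^\gamma}\le A\|v\|$ for all $z$ and $v$, where $H^\gamma$ is the Sobolev space on $[0,1]$.

The last condition is used to establish optimality.

**[A4]** Given $Z$, the pair $(X,e)$ is Gaussian. The measurement errors are normal with variances at least $1/A$.

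Condition [A0] covers isotropic and tensor-product Sobolev balls of sufficient order, as well as slopes that are polynomial in $z$. It makes $\Theta$ compact in the uniform norm.

We measure error by $\|B(\hat\beta-\beta)\|^2$, where $B\ne0$ is a compact operator from $\mathcal H$ into a Hilbert space. The embedding into $L^2$, denoted by $I$, gives integrated squared error. Other choices give the error at one covariate level or the error of a linear contrast.

### 2.2. The benchmark

Define an operator on $L^2([0,1]^{d+2})$ by

$$
(\Gamma u)(z,s,t)=f(z)\int_0^1G_z(s,s')u(z,s',t)\,ds'.
$$

Call a finite or countable family $(u_i)$ in $\mathcal H$ *admissible* if

$$
\sum_i\|u_i\|_{\mathcal H}^2\le1\qquad\text{and}\qquad\Big\|\sum_ix_i\Gamma u_i\Big\|^2\le\frac1n\sum_ix_i^2\quad\text{for all }x\in\ell^2 .
$$

Put

$$
R_n(\Gamma,B)=\sup\Big\{\sum_i\|Bu_i\|^2:(u_i)\text{ admissible}\Big\},\qquad R_n(\Gamma)=R_n(\Gamma,I). \tag{2.1}
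$$

Thus $R_n$ is the largest total variance of a perturbation of the slope whose effect on the cross-covariance stays below the noise level in every direction. We also need

$$
D(\Gamma,\eta)=\sup\{\|u\|^2:u\in\Theta,\ \|\Gamma u\|\le\eta\|u\|\}.
$$

The same definitions apply to any bounded operator in place of $\Gamma$.

In the diagonal case, (2.1) is easy to evaluate. Suppose that $\|u\|_{\mathcal H}^2=\sum u_k^2/a_k^2$ and $\|\Gamma u\|^2=\sum\tau_k^2u_k^2$ in an $L^2$-orthonormal system. For every finite index set $\mathcal I$,

$$
R_n(\Gamma)=\sup\Big\{\sum_kx_k:0\le x_k\le\frac1{n\tau_k^2},\ \sum_k\frac{x_k}{a_k^2}\le1\Big\}\le\sup_{k\notin\mathcal I}a_k^2+\sum_{k\in\mathcal I}\frac1{n\tau_k^2}. \tag{2.2}
$$

For the equality, take $x_k=\sum_iu_{ik}^2$ in one direction, and multiples of the basis functions in the other.

### 2.3. Estimating the slope

Let $L\ge2$. Split the subjects into three nearly equal parts, and let $\mathbb P_k$ denote the average over part $k$.

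#### 2.3.1. Pilot estimates

Let $p=\lceil n^{1/(2\gamma+d+1)}\rceil$. Let $\Pi$ be the orthogonal projection of $L^2[0,1]$ onto the functions that are polynomials of degree at most $\lceil\gamma\rceil$ on each of $p$ equal bins. Denote its kernel by $K$, and use the product kernel for arguments in $[0,1]^d$. Set

$$
\hat\mu_{X,z}(s)=\frac{\mathbb P_1\{K(z,Z)K(s,S_1)U_1\}}{\max\{\mathbb P_1K(z,Z),\,1/(2A)\}},
$$

and define $\hat\mu_Y$ in the same way. With $\tilde U_l=U_l-\hat\mu_{X,Z}(S_l)$ and $\tilde V_1=V_1-\hat\mu_{Y,Z}(T_1)$, estimate $f(z)G_z(s,s')$ by

$$
\mathbb P_2\{K(z,Z)K(s,S_1)K(s',S_2)\tilde U_1\tilde U_2\}.
$$

Substituting this kernel into the definition of $\Gamma$ gives $\hat\Gamma$. Proposition 1 in the Appendix shows that, with high probability, its error in operator norm is at most

$$
\eta=C_0n^{-\gamma/(2\gamma+d+1)},\qquad C_0=C_0(A,\gamma,d).
$$

#### 2.3.2. Choosing and solving the moment equations

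The pilot operator is used only to select test functions. For a positive semidefinite operator $W$ of finite rank on $L^2([0,1]^{d+2})$, let

$$
\Phi(W;\Gamma,B)=\sup_{u\in\Theta}\{\|Bu\|^2-\langle\Gamma u,W\Gamma u\rangle\}+\frac{\operatorname{tr}W}{n}.
$$

This function is convex in $W$. The estimator is defined in three steps.

**[1]** Choose $\hat W_0$ to minimize $\Phi(W;\hat\Gamma,I)$, within a factor of two, subject to $\|W\|\le1/(4\eta^2)$. Call the attained value $\hat\rho_0$.

**[2]** Choose $\hat W_B$ to minimize $\Phi(W;\hat\Gamma,B)$, within a factor of two, without a norm constraint. Call the attained value $\hat\rho_B$.

**[3]** Write $\hat W_0/\hat\rho_0+\hat W_B/\hat\rho_B=\sum_jh_j\otimes h_j$, and let $\hat\beta$ minimize $\sum_j\hat g(v;h_j)^2$ over $v\in\Theta$, where

$$
\hat g(v;h)=\mathbb P_3\big[h(Z,S_1,T_1)\,\tilde U_1\{\tilde V_1-\tilde U_2\,v(Z,S_2,T_1)\}\big].
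$$

Both infima are positive by Lemma 1(a). The choices in [1] and [2] can be made measurably from countable sets that are dense in trace norm.

**Remark 1.** The estimator depends only on $\Theta$, $B$, $\gamma$ and $A$. It uses two predictor measurements and one response measurement per subject. With exact centering, $\hat g(\beta;h)$ has mean zero for every $h$, so errors in $\hat\Gamma$ do not bias the equations solved in step [3].

## 3. Asymptotic properties

Let

$$
\mathfrak M_n(P,B)=\inf_{\tilde b}\sup_{\beta\in\Theta}E\|\tilde b-B\beta\|^2
$$

be the minimax risk over estimators that may depend on $P$. Define $\Gamma_L$ like $\Gamma$, with $G_z$ replaced by $G_z(G_z+1/L)^{-1/2}$. The value $L=\infty$ means that $X$ is observed completely, and the replacement is then $G_z^{1/2}$.

**Theorem 1 (Minimax risk of a single design).** *Assume* [A0]–[A2] *and* [A4]. *For all $n\ge1$ and $1\le L\le\infty$,*

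$$
C^{-1}R_n(\Gamma_L,B)\le\mathfrak M_n(P,B)\le CR_n(\Gamma_L,B),
$$

*where $C$ depends only on $A$ and $N$. For finite $L$, the same holds with $\Gamma$ in place of $\Gamma_L$, and $C$ then also depends on $L$.*

The main result shows when this risk can be attained without knowing $P$.

**Theorem 2 (Adaptation to the design).** *Assume* [A0]–[A3] *and $2\le L<\infty$. There are positive constants $c,C,n_0$, depending only on $(A,\gamma,d)$, such that the following holds for $n\ge n_0$.*

(i) *For every such design,*

$$
\sup_{\beta\in\Theta}E\|\hat\beta-\beta\|^2\le C\{R_n(\Gamma)+D(\Gamma,6\eta)\}.
$$

(ii) *If $R_n(\Gamma)\le c\theta_n$, then*

$$
\sup_{\beta\in\Theta}E\|\hat\beta-\beta\|^2\le CR_n(\Gamma),\qquad\sup_{\beta\in\Theta}E\|B(\hat\beta-\beta)\|^2\le CR_n(\Gamma,B).
$$

If [A4] also holds and $L,N$ are fixed, the bounds in (ii) are within constant factors of $\mathfrak M_n(P,I)$ and $\mathfrak M_n(P,B)$. Below the threshold, exact knowledge of all conditional means, eigenvalues and eigenfunctions would therefore improve the risk by at most a constant factor.

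**Corollary 1 (Consistency under identifiability).** *Fix a design and a slope class satisfying* [A0]–[A3], *with $2\le L<\infty$. If $\Gamma$ is injective on $\mathcal H$, then $\sup_{\beta\in\Theta}E\|\hat\beta-\beta\|^2\to0$. Otherwise, two distinct slopes in $\Theta$ give the same distribution of the data.*

To show that the threshold is necessary, let $\phi_1=1,\phi_2,\phi_3,\dots$ be the trigonometric basis, ordered by frequency. Let $\mathcal H^r$ be the tensor-product Sobolev space with

$$
\|u\|^2_{\mathcal H^r}=\sum(k_1\cdots k_d\,j\,l)^{2r}u_{k_1,\dots,k_d,j,l}^2 ,
$$

where the indices refer to the product basis in $(z,s,t)$.

**Theorem 3 (Sharpness of the threshold).** *Let $\gamma>\max\{1,(d+1)/2\}$ and let $\mathcal H=\mathcal H^r$ with $r>(d+1)(2\gamma+1)/(4\gamma)$. Fix finite $L\ge2$ and $N\ge1$, and let $A$ be sufficiently large, depending on $(d,\gamma,r)$. Let $\mathcal P_n(K_0)$ be the set of designs satisfying* [A1]–[A4] *and $R_n(\Gamma)\le K_0\theta_n$. For every $M$ there is a $K_0$ such that, for all large $n$,*

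$$
\inf_{\tilde\beta}\ \sup_{P\in\mathcal P_n(K_0)}\ \sup_{\beta\in\Theta}\frac{E\|\tilde\beta-\beta\|^2}{R_n(\Gamma)}\ge M .
$$

*The infimum is over all estimators that do not depend on $P$.*

For $d=1$ and $\gamma=2$, the threshold is $n^{-1/3}$, and Theorem 3 applies to every $r>5/4$.

## 4. Examples

In these examples $L\ge2$ and $N$ are fixed, and [A0]–[A2] and [A4] hold. Formula (2.2) remains valid up to constants when its two norms are only equivalent to diagonal ones, by Lemma 2(a) and scaling.

**Example 1 (Polynomial decay).** Let $\mathcal H$ be the periodic isotropic Sobolev space of order $r>(d+2)/2$. Suppose that $\|G_zv\|^2\asymp\sum_jj^{-2a}\langle v,\phi_j\rangle^2$ uniformly in $z$. By (2.2),

$$
R_n(\Gamma)\asymp n^{-2r/(2r+2a+d+2)}.
$$

For $u\in\Theta$ and $J\ge1$ we have $\|u\|^2\le C(J^{2a}\|\Gamma u\|^2+J^{-2r})$, so $D(\Gamma,6\eta)\le C\eta^{2r/a}$. Under [A3], Theorem 2(i) gives the optimal rate whenever $a(d+1)\le\gamma(2r+d+2)$. For $d=1$ and $r=\gamma=2$, the rate is $n^{-4/(2a+7)}$ and is attained for $2\le a\le7$. Part (i) can thus be optimal for particular designs above the threshold.

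**Example 2 (Few conditional components).** Suppose that the nonzero eigenvalues of all $G_z$ are bounded away from zero. Then $\|\Gamma u\|\asymp\|\Gamma_\infty u\|$. By Theorem 1 and Lemma 2(a), the known-design minimax risks for two points per predictor curve and for complete predictor curves have the same order. This holds for every $\Theta$ and $B$, however the eigenfunctions vary with $z$.

**Example 3 (Moving eigenfunctions).** Let $d=1$ and let $Z$ be uniform. Consider slopes $\beta_0(s)+z\beta_1(s)$, with $\beta_0$ and $\beta_1$ in the periodic Sobolev space of order $r>1/2$. Let $\Lambda$ be a periodic stationary covariance with $\Lambda\phi_j=\lambda_j\phi_j$ and $\lambda_j\asymp j^{-a}$, where $a>5$. For $a\le\kappa\le2a$, put

$$
F(s)=1+\sum_{k\ge1}k^{-\kappa/2}\cos(2\pi ks),\qquad F_z=F(\cdot-2z),\qquad G_z=\Lambda+F_z\otimes F_z .
$$

The covariate shifts the timing of one mode of variation. The operators $G_z$ are unitarily equivalent, and by interlacing their eigenvalues are of order $j^{-a}$ for every $\kappa$.

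The operator $\Lambda_F=\int F_z\otimes F_z\,dz$ is diagonal, with eigenvalues of order $j^{-\kappa}$. Hence

$$
\int\|G_zv\|^2dz=\|\Lambda v\|^2+2\langle\Lambda v,\Lambda_Fv\rangle+\|F\|^2\langle v,\Lambda_Fv\rangle\asymp\sum_jj^{-\kappa}v_j^2,
$$

while $\int\langle v,G_zv\rangle\,dz\asymp\sum_jj^{-a}v_j^2$. Since $G_{z+1/2}=G_z$, pairing $z$ with $z+1/2$ shows that $\|\Gamma\beta\|^2\asymp\int(\|G_z\beta_0\|^2+\|G_z\beta_1\|^2)\,dz$, and likewise for $\Gamma_\infty$. Therefore

$$
R_n(\Gamma)\asymp n^{-2r/(2r+\kappa+1)},\qquad R_n(\Gamma_\infty)\asymp n^{-2r/(2r+a+1)}.
$$

Every exponent between the usual sparse rate and the complete-curve rate occurs, with no change in the eigenvalue decay. With zero means, [A3] holds for $\gamma=2$. If $r>(2a+1)/4$, then $R_n(\Gamma)=o(n^{-1/3})$, and the same estimator $\hat\beta$ attains the optimal rate for every $\kappa$. The gain is related to identification through heteroscedasticity in finite-dimensional models (Lewbel (2012)).

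## 5. Concluding remarks

For conditionally Gaussian sparse data, the attainable accuracy depends on the design, up to constants, only through the form $E\|G_Zu(Z,\cdot,\cdot)\|^2$ on the slope class. This form reflects the movement of the eigenfunctions as well as the size of the eigenvalues. Theorems 2 and 3 identify the order of accuracy at which it can always be learned at no cost in rate.

Some of our conditions are stronger than those of Wu, Fan and Müller (2010). We assume uniform observation times, sub-Gaussian tails, a smooth covariate density, and knowledge of $\Theta$, $\gamma$ and $A$. Theorem 3 determines the order of the threshold, but not its constant or the exact price of adaptation above it. Prediction error for a new complete curve is at most a constant times integrated squared error. Its loss operator depends on the design, however, so Theorem 2(ii) does not establish optimality for it.

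## Appendix: Auxiliary results and proofs

In Lemmas 1 and 2, $\Gamma$ and $\Gamma'$ are arbitrary bounded operators on $L^2([0,1]^{d+2})$, and $\eta>0$ is arbitrary. Weights $W$ are always positive semidefinite and of finite rank.

**Lemma 1.** (a) $\inf_W\Phi(W;\Gamma,B)=R_n(\Gamma,B)>0$.

(b) *For $\lambda>0$,*

$$
\inf_{\|W\|\le\lambda}\Phi(W;\Gamma,I)\le2R_n(\Gamma)+D\big(\Gamma,\sqrt{2/\lambda}\big).
$$

**Proof.** Regard $\Gamma$ as a compact operator from $\mathcal H$ to $L^2$. Let $\mathcal S$ be the set of positive operators on $\mathcal H$ with trace at most one. It is convex and weak-$*$ compact, and

$$
\Phi(W;\Gamma,B)=\sup_{\Sigma\in\mathcal S}\big[\operatorname{tr}\{(B^*B-\Gamma^*W\Gamma)\Sigma\}+\operatorname{tr}W/n\big].
$$

The bracket is affine in each of $W$ and $\Sigma$. It is weak-$*$ continuous in $\Sigma$, because $B^*B-\Gamma^*W\Gamma$ is compact. The minimax theorem of Fan (1953) allows the infimum and supremum to be exchanged under these conditions. Thus

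$$
\inf_{\|W\|\le\lambda}\Phi=\sup_{\Sigma\in\mathcal S}\big[\operatorname{tr}(B\Sigma B^*)-\lambda\operatorname{tr}(\Gamma\Sigma\Gamma^*-1/n)_+\big].
$$

Without the bound on $\|W\|$, the penalty becomes the constraint $\|\Gamma\Sigma\Gamma^*\|\le1/n$. Writing $\Sigma=\sum u_i\otimes u_i$ gives the equality in (a). Positivity holds because a small multiple of any $u\in\mathcal H$ is admissible.

For (b), take $u_i=\Sigma^{1/2}e_i$, where $(e_i)$ is an orthonormal eigenbasis of $\Sigma^{1/2}\Gamma^*\Gamma\Sigma^{1/2}$. The functions $\Gamma u_i$ are then orthogonal, and the last bracket equals

$$
\sum_i\big\{\|u_i\|^2-\lambda(\|\Gamma u_i\|^2-1/n)_+\big\}.
$$

The terms with $\|\Gamma u_i\|^2\le2/n$ sum to at most $2R_n(\Gamma)$, since the corresponding $u_i/\sqrt2$ form an admissible family. Any other term is at most $\|u_i\|^2-\lambda\|\Gamma u_i\|^2/2$. If this is positive, then $\|u_i\|^2\le D(\Gamma,\sqrt{2/\lambda})\|u_i\|_{\mathcal H}^2$. Summing proves (b). ∎

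**Lemma 2.** (a) *If $\|\Gamma'u\|\le k(\|\Gamma u\|+n^{-1/2}\|u\|_{\mathcal H})$ on $\mathcal H$, with $k\ge1$, then $R_n(\Gamma,B)\le4k^2R_n(\Gamma',B)$.*

(b) *For $u\in\mathcal H$, $\|u\|\le\eta^{-1}\|\Gamma u\|+D(\Gamma,\eta)^{1/2}\|u\|_{\mathcal H}$. If $R_n(\Gamma)<1/(n\eta^2)$, then $D(\Gamma,\eta)\le R_n(\Gamma)$.*

(c) *If $\|\Gamma-\Gamma'\|\le\eta$ and $\|W\|\le1/(4\eta^2)$, then $\Phi(4W;\Gamma',I)\le4\Phi(W;\Gamma,I)$.*

**Proof.** (a) If $(u_i)$ is admissible for $\Gamma$, then $\|\sum x_iu_i\|_{\mathcal H}\le\|x\|_{\ell^2}$ by the Cauchy–Schwarz inequality. Hence $(u_i/(2k))$ is admissible for $\Gamma'$.

(b) The first claim follows by separating the cases $\|\Gamma u\|>\eta\|u\|$ and $\|\Gamma u\|\le\eta\|u\|$. For the second, take $u\in\Theta$ with $\|\Gamma u\|\le\eta\|u\|$, and shrink it if necessary until $\|u\|^2\le1/(n\eta^2)$. The result is admissible, so $R_n(\Gamma)\ge\min\{D(\Gamma,\eta),1/(n\eta^2)\}$.

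(c) Let $b\ge0$ be the supremum in the definition of $\Phi(W;\Gamma,I)$. For $u\in\Theta$,

$$
\|u\|^2\le b+\langle\Gamma u,W\Gamma u\rangle\le b+2\langle\Gamma'u,W\Gamma'u\rangle+\tfrac12\|u\|^2 .
$$

Thus $\|u\|^2-4\langle\Gamma'u,W\Gamma'u\rangle\le2b$, which gives the claim. ∎

**Proof of Theorem 1.** The means are known, so we subtract them.

*Upper bound.* For $h\in L^2$, let $k(z,\cdot,t)=(G_z+1/L)^{-1/2}h(z,\cdot,t)$ and

$$
\hat t(h)=\frac1n\sum_{i=1}^nV_{i1}\,\frac1L\sum_{l=1}^LU_{il}\,k(Z_i,S_{il},T_{i1}).
$$

Its mean is $\langle\Gamma_L\beta,h\rangle$. Given the covariate and the times, the two factors in each summand are jointly normal, and the first has bounded variance. Hence

$$
n\operatorname{var}\hat t(h)\le C\,E\{\langle k,G_Zk\rangle+\|k\|^2/L\}\le C\|h\|^2,
$$

where $k$ stands for $k(Z,\cdot,T_1)$. If $L=\infty$, replace the inner average by $\langle X_i,G_{Z_i}^{-1/2}h(Z_i,\cdot,T_{i1})\rangle$, defined by its series over the positive eigenvalues. The same mean and variance bound hold.

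For $W=\sum h_j\otimes h_j$, let $\tilde\beta$ minimize $\sum_j\{\hat t(h_j)-\langle\Gamma_Lv,h_j\rangle\}^2$ over $\Theta$. Then $u=(\tilde\beta-\beta)/2$ lies in $\Theta$, and the triangle inequality gives $E\langle\Gamma_Lu,W\Gamma_Lu\rangle\le C\operatorname{tr}W/n$. Therefore $E\|Bu\|^2\le C\Phi(W;\Gamma_L,B)$. Now apply Lemma 1(a).

*Fisher information.* Condition on $Z$ and the times, and write $G=G_Z$. Let $\hat X$ be the conditional mean of $X$ given its measurements, and let $H\preceq G$ be the covariance operator of $\hat X$. Put $\beta_j=\beta(Z,\cdot,T_j)$, and define $u_j$ likewise for a direction $u\in\mathcal H$.

The law of the predictor data does not involve $\beta$. Given these data, $(V_j)$ is normal with means $\langle\beta_j,\hat X\rangle$. Its covariance matrix is $(\langle\beta_j,(G-H)\beta_{j'}\rangle)$ plus a matrix that is free of $\beta$ and has eigenvalues at least $1/A$. Since $\|\beta_j\|$ and $\|G\|$ are bounded, the information per subject in direction $u$ is at most

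$$
C\sum_{j,j'}E\{\langle u_j,Hu_j\rangle+\langle u_j,(G-H)\beta_{j'}\rangle^2\}\le C\,E\{\langle u_1,Hu_1\rangle+\|Gu_1\|^2\}. \tag{A.1}
$$

For finite $L$ and any $k\in L^2[0,1]$, the normal regression formula gives $\langle k,Hk\rangle\le A\sum_l(Gk)(S_l)^2$. Take $k=(1+LG)^{-1}v$ and average over the $S_l$ to obtain

$$
E_S\langle v,Hv\rangle\le2\langle v-k,G(v-k)\rangle+2AL\|Gk\|^2\le2A\langle v,G^2(G+1/L)^{-1}v\rangle .
$$

For $L=\infty$, we simply have $H=G$. The last quadratic form also dominates a constant multiple of $\|Gv\|^2$. Thus (A.1) is at most $C\|\Gamma_Lu\|^2$, uniformly in $\beta\in\Theta$ and in $L$.

*Lower bound.* Take a finite admissible family $w_1,\dots,w_q$ for $\Gamma_L$. An orthogonal transformation of the family preserves admissibility and $\sum\|Bw_i\|^2$. We may therefore assume that the $w_i$ are orthogonal in $\mathcal H$. Then $\beta_x=\sum x_iw_i$ lies in $\Theta$ for all $x\in[-1,1]^q$, and the sample information matrix $\mathcal J(x)$ has norm at most $C$.

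Give the $x_i$ independent densities $\cos^2(\pi x_i/2)$, each of which has Fisher information $\pi^2$. The multivariate van Trees inequality (Gill and Levit (1995)) states that any estimator satisfies

$$
E(\hat x-x)(\hat x-x)^\top\succeq\{E\mathcal J(x)+\pi^2I_q\}^{-1}.
$$

The Bayes estimator of $B\beta_x$ is $B\beta_{\hat x}$, with $\hat x$ the posterior mean. Its risk is therefore at least $(C+\pi^2)^{-1}\sum\|Bw_i\|^2$. Taking the supremum over admissible families gives the lower bound.

Finally, $C^{-1}\|\Gamma u\|\le\|\Gamma_Lu\|\le\sqrt L\|\Gamma u\|$ for finite $L$. Lemma 2(a) gives the last assertion. ∎

**Proposition 1.** *Under* [A0]–[A3], *$C_0$ can be chosen so that, for all large $n$, the following event $\mathcal E_n$ has probability at least $1-2/n$: both estimated means have uniform error at most $n^{-1/4}$, and $\|\hat\Gamma-\Gamma\|\le\eta$.*

**Proof.** We use Bernstein's inequality in the following form. If $E|\zeta|^k\le k!\,vb^{k-2}$ for all $k\ge2$, then an average of $n$ independent copies deviates from its mean by at most $C(\sqrt{vx/n}+bx/n)$, with probability at least $1-2e^{-x}$.

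The numerators and denominator of the estimated means have bias $O(p^{-\gamma})$. Apply the inequality to their $O(p^{d+1})$ local polynomial coefficients, with $v,b\le Cp^{d+1}$ and $x=C\log n$. With probability at least $1-1/n$, the uniform errors are $O(p^{-\gamma}\sqrt{\log n})$. This is $o(n^{-1/4})$ because $\gamma>(d+1)/2$.

Condition on such estimated means. Their errors contribute $O(n^{-1/2})$ to the operator-norm bias of the covariance estimate. Projection in $z$ contributes $O(p^{-\gamma})$. Projection in time contributes the same order, because $\|G_z-\Pi G_z\Pi\|\le2\|(1-\Pi)G_z\|\le Cp^{-\gamma}$.

On a covariate bin $Q$, we have $K(z,z')=p^d\sum_\nu e_\nu(z)e_\nu(z')$, with boundedly many uniformly bounded polynomials $e_\nu$. Unit vectors $x_1,x_2$ in the range of $\Pi$ have uniform norm at most $C\sqrt p$. Hence

$$
\zeta=p^d\,1\{Z\in Q\}\,e_\nu(Z)\,x_1(S_1)x_2(S_2)\,\tilde U_1\tilde U_2
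$$

satisfies the moment condition with $v=Cp^d$ and $b=Cp^{d+1}$.

The unit sphere of the range of $\Pi$ has a $1/4$-net of size $e^{Cp}$. An operator norm is at most twice the maximum of the associated bilinear form over pairs from this net. Take $x$ to be a large multiple of $p$, and use a union bound over these pairs, $Q$ and $\nu$. With probability at least $1-Cp^de^{-p}$, the stochastic error is, uniformly in $z$, at most

$$
C\{(p^{d+1}/n)^{1/2}+p^{d+2}/n\}\le C(p^{-\gamma}+p^{1-2\gamma})\le Cp^{-\gamma}.
$$

The norm $\|\hat\Gamma-\Gamma\|$ is bounded by the supremum over $z$ of the operator-norm errors. ∎

**Lemma 3.** *Condition on the first two parts of the sample, and suppose that $\mathcal E_n$ holds. Let $W=\sum h_j\otimes h_j$ depend only on those parts, and let $\hat v$ minimize $\sum_j\hat g(v;h_j)^2$ over $\Theta$. Then*

$$
E\|W^{1/2}\Gamma(\hat v-\beta)\|^2\le C\operatorname{tr}W/n .
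$$

**Proof.** Let $\delta_X=\mu_X-\hat\mu_X$ and $\delta_Y=\mu_Y-\hat\mu_Y$. By (1.1) and [A1], $E\hat g(v;h)=\langle h,\Gamma(\beta-v)+r_v\rangle$, where

$$
r_v(z,s,t)=f(z)\delta_X(z,s)\Big\{\delta_Y(z,t)-\int\delta_X(z,s')v(z,s',t)\,ds'\Big\}.
$$

On $\mathcal E_n$, we have $\sup_{v\in\Theta}\|r_v\|\le Cn^{-1/2}$.

Let $(b_k)$ be an orthonormal basis of $\mathcal H$. By [A0], $\sum_kb_k^2\le A$ pointwise. For $v=\sum v_kb_k$, write $\hat g(v;h)=\hat g_0(h)-\sum_{k\ge1}v_k\hat g_k(h)$. The bounded conditional fourth moments of the observations give $\sum_{k\ge0}\operatorname{var}\hat g_k(h)\le C\|h\|^2/n$. By the Cauchy–Schwarz inequality,

$$
E\sup_{v\in\Theta}\{\hat g(v;h)-\langle h,\Gamma(\beta-v)\rangle\}^2\le C\|h\|^2/n .
$$

Let $\Delta^2$ be the sum of these suprema over $h=h_j$, so that $E\Delta^2\le C\operatorname{tr}W/n$. The criterion at $\hat v$ is no larger than at $\beta$, where it is at most $\Delta^2$. The triangle inequality gives $\|W^{1/2}\Gamma(\hat v-\beta)\|\le2\Delta$. ∎

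**Proof of Theorem 2.** Since $\|\Gamma u\|\le C\|u\|_{\mathcal H}$, families with one element give $R_n(\Gamma,B)\ge\|B\|^2/(Cn)$. The loss is at most $4\|B\|^2$. The complement of $\mathcal E_n$ therefore contributes at most $CR_n(\Gamma,B)$ to the risk, and the same holds with $I$ in place of $B$.

Now condition on the first two parts of the sample, assume $\mathcal E_n$, and put $u=(\hat\beta-\beta)/2\in\Theta$. The weight in step [3] has trace at most $2n$. Lemma 3 gives

$$
E\langle\Gamma u,\hat W_0\Gamma u\rangle\le C\hat\rho_0,\qquad E\langle\Gamma u,\hat W_B\Gamma u\rangle\le C\hat\rho_B. \tag{A.2}
$$

By Lemmas 2(c) and 1(b),

$$
\hat\rho_0\le8\inf_{\|W\|\le1/(16\eta^2)}\Phi(W;\Gamma,I)\le16R_n(\Gamma)+8D(\Gamma,6\eta).
$$

Lemma 2(c), with the two operators interchanged, also gives $\Phi(4\hat W_0;\Gamma,I)\le4\hat\rho_0$. Thus $\|u\|^2\le4\hat\rho_0+4\langle\Gamma u,\hat W_0\Gamma u\rangle$. Together with (A.2), this proves (i).

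For (ii), note that $n\eta^2=C_0^2/\theta_n$, and choose $c<1/(36C_0^2)$. Lemma 2(b) gives $D(\Gamma,6\eta)\le R_n(\Gamma)$. This proves the first bound, and shows that

$$
n\eta^2E\|u\|^2\le C. \tag{A.3}
$$

The same lemma gives, for every $v\in\mathcal H$,

$$
\|\Gamma v\|\le\|\hat\Gamma v\|+\eta\|v\|\le\|\hat\Gamma v\|+\tfrac16\|\Gamma v\|+\tfrac16n^{-1/2}\|v\|_{\mathcal H}.
$$

By Lemmas 1(a) and 2(a), it follows that $\hat\rho_B\le2R_n(\hat\Gamma,B)\le CR_n(\Gamma,B)$. Finally, $\|\hat W_B\|\le\operatorname{tr}\hat W_B\le n\hat\rho_B$, so

$$
\|Bu\|^2\le\hat\rho_B+\langle\hat\Gamma u,\hat W_B\hat\Gamma u\rangle\le\hat\rho_B+2\langle\Gamma u,\hat W_B\Gamma u\rangle+2\hat\rho_B\,n\eta^2\|u\|^2 .
$$

Taking expectations and using (A.2) and (A.3) completes the proof. ∎

**Proof of Corollary 1.** Suppose that $\Gamma$ is injective on $\mathcal H$. Compactness of $\Theta$ gives $D(\Gamma,6\eta)\to0$. Let $\Pi_k$ be finite-rank orthogonal projections increasing to the identity. The continuous functions $(\|u\|^2-k\|\Pi_k\Gamma u\|^2)_+$ decrease to zero on $\Theta$, and the convergence is uniform by Dini's theorem. Using $W=k\Pi_k$ in Lemma 1(a) shows that $R_n(\Gamma)\to0$. Now apply Theorem 2(i).

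If instead $\Gamma u=0$ for some nonzero $u\in\Theta$, the integral in (1.1) vanishes almost surely at the observation times when $\beta=u$. The slopes $0$ and $u$ then give the same law. ∎

**Proof of Theorem 3.** Fix a small $\alpha\in(0,1/2]$. Constants $C$ do not depend on $\alpha$, and limits are taken as $n\to\infty$ with $\alpha$ fixed. The condition on $r$ implies that

$$
2r>d+1,\qquad n^{-2r/(2r+2\gamma+1)}=o(\theta_n). \tag{A.4}
$$

*Step 1: a family of designs.* In this proof, set

$$
p=\lceil(n/\alpha^8)^{1/(2\gamma+d+1)}\rceil,\qquad\tau=\alpha p^{-\gamma},\qquad\rho=\frac1{n\tau^2},
$$

$$
j_*=\lceil(\alpha/\rho)^{1/(2r)}\rceil,\qquad h=j_*^{-r},\qquad\phi_*=\phi_{j_*}.
$$

For fixed $\alpha$, we have $\rho\asymp\theta_n\asymp p^{-(d+1)}$. Also $h^2\le\rho/\alpha$, $h^2\sim\rho/\alpha$ and $j_*=o(p)$.

Choose a smooth function $\chi$ with compact support in $(0,1)$, with $\int\chi^2=1$, and orthogonal to all polynomials of degree at most $\lceil\gamma+r\rceil$. Extend it periodically. Partition $[0,1]^{d+1}$ into cubes $Q$ of side $1/p$, and attach a sign $\omega_Q$ to each. Let $Q(z,s)$ be the cube containing $(z,s)$, and put

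$$
w(z)=\prod_{k=1}^d\chi(pz_k),\qquad g_z(s)=\omega_{Q(z,s)}\chi(ps),\qquad F_z=p^{-\gamma/2}w(z)(\alpha\phi_*+g_z).
$$

Then $\|g_z\|=1$. Piecewise polynomial approximation gives

$$
|\langle g_z,v\rangle|\le Cp^{-q}\|v\|_{H^q},\qquad0\le q\le\gamma+r. \tag{A.5}
$$

In particular, $\langle g_z,\phi_*\rangle=o(1)$ uniformly.

Let $Z$ be uniform, let the means and $e$ vanish, and let the measurement errors be standard normal. Take

$$
X=X_0+\xi F_Z,\qquad\operatorname{cov}(X_0)=G_0=\sum_{j\ne j_*}j^{-\gamma}\phi_j\otimes\phi_j,
$$

where $X_0$ is centered Gaussian, $\xi$ is standard normal, and $X_0,\xi,Z$ are independent. Thus $G_z=G_0+F_z\otimes F_z$.

The pointwise variances are bounded because $\gamma>1$. Also $\|F_z\|\,\|F_z\|_{H^\gamma}\le C$. On each covariate bin, $F_z\otimes F_z$ equals $p^{-\gamma}w(z)^2$ times a fixed bounded operator, and $w$ vanishes near the boundary of the bin. Hence [A1]–[A4] hold for every choice of signs, with $A$ independent of $\alpha$.

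*Step 2: the benchmark is small.* Write $u_*(z,t)=\langle u(z,\cdot,t),\phi_*\rangle$. With inner products taken in $s$,

$$
\Gamma u=G_0u+\tau w^2(\alpha\phi_*+g)u_*+p^{-\gamma}w^2(\alpha\phi_*+g)\langle g,u\rangle. \tag{A.6}
$$

By (A.5), both the last term and $\langle G_0u,g\rangle$ have $L^2$ norm at most $Cp^{-\gamma-r}\|u\|_{\mathcal H}$. By (A.4), this is $o(n^{-1/2})\|u\|_{\mathcal H}$. Taking the inner product of (A.6) with $g_z$ bounds $\tau\|w^2u_*\|$. Substituting this bound back into (A.6) gives

$$
\tau\|w^2u_*\|+\|G_0u\|\le C\|\Gamma u\|+o(n^{-1/2})\|u\|_{\mathcal H}.
$$

If $d=0$, then $w=1$. If $d\ge1$, then $r>1$, and Poincaré's inequality on each covariate bin gives

$$
\|u_*\|\le C\|w^2u_*\|+Cp^{-1}\|\nabla_zu_*\|\le C\|w^2u_*\|+Cp^{-1}h\|u\|_{\mathcal H}.
$$

Here $\tau h/p=o(n^{-1/2})$. Let $\Gamma'$ act in the variable $s$ as $G_0+\tau\phi_*\otimes\phi_*$. Lemma 2(a) now gives $R_n(\Gamma)\le CR_n(\Gamma')$ for large $n$.

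We bound $R_n(\Gamma')$ by (2.2), choosing $\mathcal I$ in two parts.

- For $j=j_*$, retain the indices whose other $d+1$ components are at most $J_*=\lceil\alpha^{-1/(2d+2)}\rceil$. The contribution is at most $\rho J_*^{d+1}+h^2J_*^{-2r}\le C\rho\alpha^{-1/2}$.
- For $j\ne j_*$, retain the indices whose product is at most $J=n^{1/(2r+2\gamma+1)}$. By (A.4), the contribution is at most
$$J^{-2r}+\frac Cn\sum_{j\le J}j^{2\gamma}\frac Jj\Big(1+\log\frac Jj\Big)^d\le CJ^{-2r}=o(\rho).$$

Consequently, for every choice of signs and all large $n$,

$$
R_n(\Gamma)\le C\rho\alpha^{-1/2}\le K_0(\alpha)\theta_n. \tag{A.7}
$$

*Step 3: two slopes cannot be distinguished.* Draw the signs independently and uniformly. Let $\bar P_0$ and $\bar P_1$ be the resulting mixture laws for the slopes $0$ and $h\phi_*(s)$, both of which lie in $\Theta$. We also reveal $X_0$ for every subject, which can only help. Expectations below are under $\bar P_1$.

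Let $U_i^\circ\in\mathbb R^L$ be the measurements of subject $i$ with $X_0$ subtracted. Then $U_i^\circ=\xi_ix_i+\varepsilon_i$, where $x_i=(F_{Z_i}(S_{il}))_l$. Under $\bar P_1$,

$$
V_{ij}=\Xi_i+\varepsilon'_{ij},\qquad\Xi_i=h\xi_i\langle\phi_*,F_{Z_i}\rangle .
$$

For large $n$ we have $|\Xi_i|\le Cy|\xi_i|$, where $y=h\alpha p^{-\gamma/2}\to0$.

Let $\mathcal F_i$ be generated by all covariates, times, predictor measurements and revealed curves, together with the responses of subjects $1,\dots,i-1$. Let $\Xi_i'$ be a conditionally independent copy of $\Xi_i$ given $\mathcal F_i$. The predictor data have the same law under both mixtures, and under $\bar P_0$ the responses are pure noise. By the chain rule and the bound of Kullback–Leibler divergence by chi-squared divergence,

$$
\mathrm{KL}(\bar P_1,\bar P_0)\le\sum_iE\{e^{N\Xi_i\Xi_i'}-1\}\le N\sum_iE\{E(\Xi_i\mid\mathcal F_i)^2\}+Cny^4. \tag{A.8}
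$$

The last step uses $e^x-1\le x+x^2e^{|x|}$ and the Gaussian tails of $\xi_i$.

Given the signs and $\mathcal F_i$, the mean of $\xi_i$ is $x_i^\top U_i^\circ/(1+|x_i|^2)$. Uniformly in the signs, $|x_i|=o(1)$ and $\langle g_z,\phi_*\rangle=o(1)$. With $Q_{il}=Q(Z_i,S_{il})$, it follows that

$$
|E(\Xi_i\mid\mathcal F_i)|\le Cyp^{-\gamma/2}|U_i^\circ|\Big\{\alpha+\sum_l|E(\omega_{Q_{il}}\mid\mathcal F_i)|+o(1)\Big\}. \tag{A.9}
$$

To bound the posterior mean of a sign, condition on all covariates, all times and all other signs. Flipping $\omega_{Q_{il}}$ changes the covariance matrix of $(U^\circ,V)$ by $O(p^{-\gamma})$ for a subject with a measurement in $Q_{il}$. For any other subject in the same covariate bin, it changes only $\langle\phi_*,g_Z\rangle$, by $O(1/p)$, and so changes the covariance matrix by $O(p^{-\gamma-1})$. The remaining subjects are unaffected.

These covariance matrices have eigenvalues between $1$ and $C$. The expected divergence between the two conditional Gaussian laws is therefore at most

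$$
C\{(1+np^{-d-1})p^{-2\gamma}+(1+np^{-d})p^{-2\gamma-2}\}\le C\alpha^8
$$

for large $n$. For a uniform sign, the expected absolute posterior mean equals the total variation distance between its two conditional laws. Pinsker's and Jensen's inequalities give $E|E(\omega_{Q_{il}}\mid\mathcal F_i)|\le C\alpha^4$. The posterior mean is bounded by one, so the Cauchy–Schwarz inequality yields

$$
E\{|U_i^\circ|^2E(\omega_{Q_{il}}\mid\mathcal F_i)^2\}\le C\alpha^2 .
$$

We have $ny^2p^{-\gamma}=nh^2\tau^2\le1/\alpha$ and $ny^4\le\alpha h^2\to0$. Substituting into (A.8) and (A.9) gives

$$
\mathrm{KL}(\bar P_1,\bar P_0)\le C\alpha+o(1).
$$

For small $\alpha$ and large $n$, the total variation distance between the mixtures is thus at most $1/2$. The two slopes are at distance $h$. By the two-point testing bound, every estimator has risk at least $h^2/16$ for one of the slopes and some choice of signs. By (A.7), that design belongs to $\mathcal P_n(K_0(\alpha))$, and the ratio of this risk to $R_n(\Gamma)$ is at least $C^{-1}\alpha^{-1/2}$. Taking $\alpha$ small enough makes the ratio exceed $M$. ∎

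## References

Cai, T.T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. *J. Amer. Statist. Assoc.* **107** 1201–1216.

Cardot, H. and Sarda, P. (2008). Varying-coefficient functional linear regression models. *Comm. Statist. Theory Methods* **37** 3186–3203.

Cavalier, L. and Hengartner, N.W. (2005). Adaptive estimation for inverse problems with noisy operators. *Inverse Problems* **21** 1345–1361.

Chao, J.C. and Swanson, N.R. (2005). Consistent estimation with a large number of weak instruments. *Econometrica* **73** 1673–1692.

Efromovich, S. and Koltchinskii, V. (2001). On inverse problems with unknown operators. *IEEE Trans. Inform. Theory* **47** 2876–2894.

Fan, J. and Zhang, J.-T. (2000). Two-step estimation of functional linear models with applications to longitudinal data. *J. Roy. Statist. Soc. Ser. B* **62** 303–322.

Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* **39** 42–47.

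Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

Hall, P. and Horowitz, J.L. (2007). Methodology and convergence rates for functional linear regression. *Ann. Statist.* **35** 70–91.

Hoffmann, M. and Reiss, M. (2008). Nonlinear estimation for linear inverse problems with error in the operator. *Ann. Statist.* **36** 310–336.

Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.* **46** 1603–1629.

Juditsky, A. and Nemirovski, A. (2020). On polyhedral estimates of signals via indirect observations. *Electron. J. Stat.* **14** 458–502.

Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *J. Bus. Econom. Statist.* **30** 67–80.

Pathak, R., Wainwright, M.J. and Xiao, L. (2024). Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints. *Ann. Statist.* **52** 2816–2850.

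Pinsker, M.S. (1980). Optimal filtration of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* **16** 120–133.

Wu, Y., Fan, J. and Müller, H.-G. (2010). Varying-coefficient functional linear regression. *Bernoulli* **16** 730–758.

Yan, S. and Yao, F. (2026a). Functional linear regression from sparse to dense designs: A pooling-ridge method and minimax optimality. arXiv:2608.25468.

Yan, S. and Yao, F. (2026b). Functional principal component analysis: Minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yao, F., Müller, H.-G. and Wang, J.-L. (2005). Functional linear regression analysis for longitudinal data. *Ann. Statist.* **33** 2873–2903.
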